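# Sharp exponents in Pansu's theorem for periodic metrics: limit shapes on nilpotent groups and distances on Heisenberg groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a lattice in a simply connected nilpotent Lie group act properly and cocompactly by isometries on a proper geodesic space. We prove that the rescaled orbit ball of radius $R$ lies within Euclidean Hausdorff distance $O(R^{-2/3})$ of the unit ball of the limit sub-Finsler metric. The exponent does not depend on the step, and nothing is assumed about the limit norm. On the Heisenberg groups $\mathbb H_{2n+1}$, and on all nonsingular groups of step two, we deduce that the periodic and sub-Finsler distances differ by $O(R^{1/3})$, and that the orbit counting asymptotics has relative error $O(R^{-2/3})$. The exponents are optimal. Riemannian metrics of class $C^2$ attain the first on every non-abelian group, and the other two on every $\mathbb H_{2n+1}$, up to a power of $\log R$. On the Engel group, a periodic graph attains the first bound up to a constant.

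## Introduction

Sub-Finsler geodesics on the Heisenberg group $\mathbb H_3$ are known for every norm, by the work of Busemann [1] (1947) and Berestovskii [2] (1994). On $\mathbb H_{2n+1}$, Lokutsievskiy [3] integrated the maximum principle for norms assembled from $n$ planar ones. One reason to study arbitrary norms comes from the theorems of Gromov [4] and Pansu [5] (see also [6]). A metric that is periodic under a nilpotent group converges, after rescaling, to a left-invariant sub-Finsler metric, and any norm can appear in the limit. Gromov asked how fast this convergence is [7, Remark 2C2(a)].

For abelian groups, Burago [8] showed that a periodic length metric stays at bounded distance from its limit. For non-abelian groups, the known rates mostly concern word metrics and metrics invariant under the whole Lie group. For these the error is bounded on Heisenberg groups and on nonsingular groups of step two (Stoll [9], Krat [10], Tashiro [11]). For word metrics in step $r$, Breuillard and Le Donne [12] obtained the Gromov–Hausdorff rate $R^{-1/2}$ if $r=2$ and $R^{-2/(3r)}$ if $r>2$. Gianella [13] improved the latter to $R^{-1/r}$, and finer bounds for left-invariant metrics are given in [14]. For general periodic metrics, it is remarked in [12] that the rate $R^{-1/(2r)}$ can be obtained. On $\mathbb H_{2n+1}$ this means an error $O(R^{3/4})$ at distance $R$.

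In a general periodic metric, the efficient routes in two nearby directions may be far apart, so every turn may have a positive cost. Suppose we replace a geodesic of length $R$ on $\mathbb H_{2n+1}$ by a broken line with $N$ links. The turns cost $N$, and the lost area costs $R/N$ by the trivial estimate. This leads at best to $R^{1/2}$. In the formulae of [1–3], curved geodesics project to convex planar curves. For such curves the second cost drops to $R/N^2$, which suggests the order $R^{1/3}$. Two things prevent this from being a proof. No description of geodesics is available for a general norm when $n\ge2$. Moreover, shortest paths of the periodic metric itself may oscillate on all scales, even when $n=1$.

We show that the suggested order is nevertheless correct. For periodic geodesic metrics we prove the following.

1. On every nilpotent group, rescaled balls converge at the rate $O(R^{-2/3})$ in the Euclidean Hausdorff distance.
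2. On $\mathbb H_{2n+1}$, and on every nonsingular group of step two, the distance differs from its limit by $O(R^{1/3})$.
3. The first exponent is optimal on every non-abelian group, and the second on every $\mathbb H_{2n+1}$.

The Euclidean Hausdorff distance is weaker than the sub-Finsler one. So item 1 does not improve the Gromov–Hausdorff rates on groups other than those of item 2.

The proof uses no information about geodesics. Its main step shows that the area lost on small scales, whatever its sign, can be regained by repeating some pieces of a curve and omitting others. Only a bounded number of cuts per link is needed. The idea of cutting curves by a measure-partition theorem is Burago's. Second-order approximation by piecewise constant controls is known for commuting fields and in some other special cases [15, 16], but those results do not apply here.

Sec. 1 fixes the setting, and Sec. 2 collects the tools. The main result, Theorem 2, is proved in Sec. 3. Heisenberg groups are treated in Sec. 4, and the lower bounds in Sec. 5 and 6.

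## 1. Main assumption on periodic metrics

Let $G$ be a connected, simply connected nilpotent Lie group. We identify it with its Lie algebra $\mathfrak g$ by the exponential map. Let $\mathfrak g^j$ be the lower central series, and choose subspaces with $\mathfrak g^j=V_j\oplus\mathfrak g^{j+1}$. Put $V=V_1$. The projection $\pi:G\to V$ is a homomorphism. Fix a Euclidean norm $|\cdot|$ on $\mathfrak g$.

Let $\delta_\varepsilon$ act on $V_j$ as multiplication by $\varepsilon^j$. The product
$$p*_\varepsilon q=\delta_\varepsilon(\delta_\varepsilon^{-1}p\cdot\delta_\varepsilon^{-1}q)$$
is polynomial in $p,q,\varepsilon$. At $\varepsilon=0$ it defines a Carnot group $G_\infty$.

**Main Assumption.** *A lattice $\Gamma\subset G$ acts properly and cocompactly by isometries on a proper geodesic metric space $M$ with a base point $o$.*

The following spaces satisfy this assumption.

1. Connected regular $\Gamma$-covers of closed Riemannian or sub-Riemannian manifolds.
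2. Connected $\Gamma$-periodic graphs with finite quotient. By Gromov's theorem, these include the Cayley graphs of all groups of polynomial growth.
3. The group $G$ with any left-invariant sub-Finsler metric.

Put
$$\rho(g)=\operatorname{dist}(o,go),\qquad B_R=\{g\in\Gamma:\rho(g)\le R\}.$$
For $v$ in the lattice $\pi(\Gamma)\subset V$, let $\bar\rho(v)=\min\{\rho(g):\pi(g)=v\}$. The limit $\|v\|=\lim_j\bar\rho(jv)/j$ extends to a norm on $V$, called the stable norm.

By a *curve* we mean a Lipschitz map $x:[0,1]\to V$ with $x(0)=0$. Let $X_v$ be the left-invariant field on $G_\infty$ generated by $v\in V$. The endpoint map is
$$E(x)=q(1),\qquad\text{where}\quad \dot q=X_{\dot x}(q),\quad q(0)=0 .$$
The limit sub-Finsler distance $d(q)$ from the identity to $q$ is the least $\|\cdot\|$-length of a curve with $E(x)=q$. Its unit ball is
$$\mathbf B=\{E(x):\|\dot x\|\le1\text{ a.e.}\}.$$
We denote by $\Delta(R)$ the Hausdorff distance between $\delta_{1/R}B_R$ and $\mathbf B$ with respect to $|\cdot|$.

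All curves in Sec. 2 and 3 have uniformly bounded Lipschitz constants, and closeness of curves refers to the uniform norm. The constants $c,C>0$ and those in $O(\cdot)$ depend only on the data above and on the constants in the hypotheses. They never depend on the curves, the covectors or the scale parameters. In particular, all trajectories $q(t)$ stay in a fixed compact set, and Gronwall's inequality gives
$$|E(x_1)-E(x_2)|\le C\int_0^1|\dot x_1-\dot x_2|\,dt. \tag{1}$$

## 2. Cutting and splicing of curves

**Theorem 1** (Stromquist–Woodall [17]). *Let $f\in L^1([a,b],\mathbb R^p)$ and $\theta\in[0,1]$. There is a union $A$ of at most $2p+1$ intervals with $\int_Af=\theta\int_a^bf$.*

In [17] the result is stated for nonatomic probability measures on a circle. The form above follows by applying it to the positive and negative parts of the components of $f$.

We first translate the problem into one about curves in $V$. A *track* is a sequence $(g_j)_{j\in\mathbb Z}$ in $\Gamma$ such that
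$$\rho(g_i^{-1}g_j)\le j-i+C_0\qquad(i<j).$$
Fix $C_0$ larger than twice the diameter of $M/\Gamma$. By following a shortest path in $M$, we obtain for each $g\in\Gamma$ a track with $g_j=1$ for $j\le0$ and $g_j=g$ for $j\ge\max(1,\rho(g))$. We say that this track *leads to* $g$. The steps $s_j=g_{j-1}^{-1}g_j$ of all tracks lie in one finite set.

Given a track and $\varepsilon>0$, interpolate linearly between the values $x(\varepsilon j)=\varepsilon\pi(g_j)$. An *$\varepsilon$-arc* is a restriction of this map to a compact interval, up to translations of time and space. A *chain with $m$ links* is a curve obtained by concatenating $m$ such arcs.

Burago's theorem [8] states that
$$\|v\|\le\bar\rho(v)\le\|v\|+C\qquad(v\in\pi(\Gamma)). \tag{2}$$
We recall the argument. The left inequality follows from subadditivity. For the right one, take the $1$-arc $x$ of a track leading to an element that realizes $\bar\rho(2v)$. Apply Theorem 1 to $(1,\dot x)$ with $\theta=\frac12$. This gives boundedly many pieces with total increment $v$ and total duration at most $\frac12(\bar\rho(2v)+1)$. Hence $\bar\rho(v)\le\frac12\bar\rho(2v)+C$, and we iterate.

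**Proposition 1.** *Let $R$ be a large integer and $\varepsilon=1/R$.*

(a) *Every $\varepsilon$-arc satisfies $\|x(t)-x(s)\|\le t-s+C\varepsilon$ for $s<t$.*

(b) *If $\|v\|\le\tau$, there is an $\varepsilon$-arc of duration $\tau$ with increment $v+O(\varepsilon)$.*

(c) *For every $g\in B_R$ there is a chain $x$ with one link such that $|E(x)-\delta_\varepsilon g|\le C\varepsilon$.*

(d) *For every chain $x$ with $m$ links there is $g\in B_R$ such that $|E(x)-\delta_\varepsilon g|\le Cm\varepsilon$.*

*Proof.* Item (a) follows from the left inequality in (2). By the right inequality, there is $g\in\Gamma$ with $\pi(g)=v/\varepsilon+O(1)$ and $\rho(g)\le\tau/\varepsilon+C$. Restricting the arc of a track leading to $g$ to $[0,\tau]$ gives (b).

For a step $s$ we have $\delta_\varepsilon s=\varepsilon\pi(s)+O(\varepsilon^2)$. Since $p*_\varepsilon0=p$ for all $\varepsilon$, it follows that on bounded sets
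$$p*_\varepsilon\delta_\varepsilon s=p*_0\varepsilon\pi(s)+O(\varepsilon^2).$$
The map $p\mapsto p*_0\varepsilon\pi(s)$ is the time-$\varepsilon$ flow of $X_{\pi(s)}$. Its Lipschitz constant on bounded sets is $1+O(\varepsilon)$. By the discrete Gronwall inequality, any product $g$ of at most $R$ steps satisfies $\delta_\varepsilon g=E(x)+O(\varepsilon)$, where $x$ is the corresponding broken line. This proves (c).

For (d), discard the incomplete steps at the ends of the links. Then discard the last $\lceil C_0m\rceil$ remaining steps, or all of them if there are fewer. By (1), the endpoint changes by $O(m\varepsilon)$. The steps that are left form at most $m$ pieces of tracks, so their product $g$ satisfies $\rho(g)\le R$. ∎

Next we expand the endpoint map near a curve $x$ with trajectory $q(t)$. A prime denotes the Jacobian of a field, and $[X,Y]=Y'X-X'Y$. Let the matrix $\Psi$ solve $\dot\Psi=-\Psi X'_{\dot x}(q)$ with $\Psi(1)=I$. Put
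$$\Omega_t(v,w)=\Psi(t)[X_v,X_w](q(t)),\qquad \Lambda_tv=X_v(q(1))+\int_t^1\Omega_s(v,\dot x(s))\,ds .$$
The skew forms $\Omega_t$ are bounded and Lipschitz in $t$. The next statement is a version of the standard second variation formula (compare [18, Ch. 20]). It does not require $\dot y$ to be small.

**Proposition 2.** *Let $0<h\le1$, and let $x$ and $x+y$ be curves with $|y|=O(h)$. Then*
$$E(x+y)-E(x)=X_{y(1)}(q(1))+\int_0^1\Omega_t\big(y,\dot x+\tfrac12\dot y\big)\,dt+O(h^2). \tag{3}$$
*Equivalently,*
$$E(x+y)-E(x)=\int_0^1\Big(\Lambda_t\dot y+\tfrac12\Omega_t(y,\dot y)\Big)dt+O(h^2). \tag{4}$$

*Proof.* Write the trajectory of $x+y$ as $q+X_y(q)+\eta$. With all fields evaluated at $q(t)$, Taylor's formula gives
$$\dot\eta=X'_{\dot x}\eta+[X_y,X_{\dot x}]+X'_{\dot y}X_y+X'_{\dot y}\eta+O(|y|^2+|\eta|^2).$$
Since $\eta$ is bounded, Gronwall's inequality gives $|\eta|+|\dot\eta|=O(h)$.

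Multiply the equation by $\Psi$ and integrate. The term $\int\Psi X'_{\dot y}\eta\,dt$ is $O(h^2)$, by integration by parts. Further,
$$X'_{\dot y}X_y=\tfrac12[X_y,X_{\dot y}]+\tfrac12\tfrac{d}{dt}(X'_yX_y)+O(h^2),$$
and the total derivative also contributes $O(h^2)$. This proves (3). Fubini's theorem gives (4). ∎

We will use twice that, for a constant vector $v=O(h)$ and any interval $J$, integration by parts gives
$$\int_J\Omega_t(v,\dot y)\,dt=O(h^2)\qquad\text{if }|y|=O(h). \tag{5}$$

For a real skew form $\omega$ on $V$, the area between an arc of a curve $u$ and its chord is
$$A_\omega(u,J)=\frac12\iint_{s<t,\ s,t\in J}\omega(\dot u(s),\dot u(t))\,ds\,dt .$$
It is invariant under reparametrization and vanishes on straight segments. If $J'$ immediately follows $J$, and $v,v'$ are the increments of $u$ on $J,J'$, then
$$A_\omega(u,J\cup J')=A_\omega(u,J)+A_\omega(u,J')+\tfrac12\omega(v,v'). \tag{6}$$

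A *grid* is a partition of $[0,1]$ into intervals $I_i=[t_{i-1},t_i]$ of length at most $2h$.

**Corollary 1.** *Fix a grid and a unit covector $\lambda\in\mathfrak g^*$, and put $\omega_i=\lambda\Omega_{t_i}$. Suppose that curves $x_1,x_2$ are $O(h)$-close to $x$ and agree with each other at all nodes. Then*
$$\lambda E(x_1)-\lambda E(x_2)=\sum_i\big(A_{\omega_i}(x_1,I_i)-A_{\omega_i}(x_2,I_i)\big)+O(h^2).$$

*Proof.* In (3) we may replace $\lambda\Omega_t$ by $\omega_i$ on $I_i$, with total error $O(h^2)$. For a constant form $\omega$ and $u=x+y$,
$$\omega\big(y,\dot x+\tfrac12\dot y\big)=\tfrac12\omega(u,\dot u)-\tfrac12\omega(x,\dot x)-\tfrac12\tfrac d{dt}\omega(x,y).$$
The integral over $I_i$ is therefore $A_\omega(u,I_i)$ plus terms that depend only on $x$ and on the values of $u$ at the nodes. These terms cancel in the difference. ∎

The last tool reduces a vector problem to scalar inequalities, in the spirit of Lyapunov's convexity theorem.

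**Proposition 3.** *Let $\mathcal F$ be a family of curves that are $O(h)$-close to $x$. Suppose that for every unit covector $\lambda$ some $u\in\mathcal F$ satisfies $\lambda E(u)\ge\lambda E(x)-Ch^2$. Then there is a curve $x^*$ with $E(x^*)=E(x)+O(h^2)$ and the following property. The segment $[0,1]$ splits into boundedly many intervals, on each of which $\dot x^*$ equals the velocity of a member of $\mathcal F$.*

*Proof.* By separation, $E(x)$ lies within $Ch^2$ of the closed convex hull of $E(\mathcal F)$. By Carathéodory's theorem, there are curves $x+y_j\in\mathcal F$, $0\le j\le\dim G$, and convex weights $\theta_j$ such that
$$\sum_j\theta_jE(x+y_j)=E(x)+O(h^2).$$
Let $f_j$ be the integrand of (4) for $y_j$, and let $f=(f_j)_j$. By Theorem 1, choose $A_0$ carrying the fraction $\theta_0$ of $\int f$. Apply the theorem again to $f$ times the indicator of the complement, and continue. This gives a partition into sets $A_j$, each a union of boundedly many intervals, with $\int_{A_j}f=\theta_j\int_0^1f$.

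Define $y$ by $y(0)=0$ and $\dot y=\dot y_j$ on $A_j$. On each interval of $A_j$, the difference $y-y_j$ is a constant of size $O(h)$. By (4) and (5),
$$E(x+y)-E(x)=\sum_j\int_{A_j}f_j+O(h^2)=\sum_j\theta_j\int_0^1f_j+O(h^2)=O(h^2).$$
Take $x^*=x+y$. ∎

## 3. Rate of convergence of balls

**Theorem 2.** *Under the main assumption, there is a constant $C$ such that*
$$\Delta(R)\le CR^{-2/3}\qquad\text{for all }R\ge1.$$

Before the proof, let us explain what is needed. We work with $h\approx R^{-1/3}$. By Proposition 1, we can afford $O(1/h)$ cuts, since together they cost $O(h^2)$. Let $Px$ denote the broken line inscribed in $x$ at the nodes of a given partition. In general, $E(x)$ and $E(Px)$ differ by a quantity of order $h$, which is too large. The next proposition removes this loss in any one prescribed direction $\lambda$. It works both when we pass from a curve to a broken line and when we pass back.

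**Proposition 4.** *There is a number $m_0$, depending only on $\dim V$, with the following property. Given a curve $x$, a grid $(I_i)$ and a unit covector $\lambda$, there are a curve $\hat x$ and a partition $(\hat I_i)$ of $[0,1]$ such that:*

(i) *$\frac12|I_i|\le|\hat I_i|\le\frac32|I_i|$, and $\hat x$ is $O(h)$-close to $x$;*

(ii) *on $\hat I_i$, the curve $\hat x$ is a concatenation of at most $m_0$ translated pieces of $x|_{I_i}$, each with its original parametrization (the pieces may overlap or repeat);*

(iii) *with $P\hat x$ taken for the partition $(\hat I_i)$,*
$$\min\{\lambda E(\hat x),\lambda E(P\hat x)\}\ge\max\{\lambda E(x),\lambda E(Px)\}-Ch^2 .$$

*Proof.* Let $\Omega_t$, $\Lambda_t$ and $\omega_i=\lambda\Omega_{t_i}$ be associated with $x$. Let $W_i$ be the maximum of $|A_{\omega_i}(x,J)|$ over all intervals $J\subset I_i$. Choose an interval $J_i$ and a sign $\sigma_i=\pm1$ with $\sigma_iA_{\omega_i}(x,J_i)=W_i$. Put $W=\sum W_i$. By Corollary 1,
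$$\max\{\lambda E(x),\lambda E(Px)\}\le\lambda E(x)+W+Ch^2. \tag{7}$$
We will gain an arbitrarily large multiple of $W$ by multiplying $\dot x$ by a scalar weight. Then we will realize this weight by cuts, losing only a fixed multiple of $W$.

*Step 1: an auxiliary vector function.* Put $p=\dim V+1$, $b=(1,\dot x)\in\mathbb R^p$ and $\beta=\operatorname{ess\,sup}|b|$. Extend all skew forms to $\mathbb R^p$ by ignoring the first coordinate. Define
$$a(t)=\sigma_i\int_{J_i}\operatorname{sgn}(t-s)\,b(s)\,ds\quad\text{on }J_i,\qquad a(t)=0\quad\text{on }I_i\setminus J_i .$$
Then $|a|\le2\beta h$, and the variation of $a$ inside $I_i$ is at most $8\beta h$. The kernel $\operatorname{sgn}(t-s)$ is antisymmetric, so
$$\int_{I_i}\omega_i(a,b)\,dt=4W_i,\qquad \int_{I_i}(ab^T+ba^T)\,dt=0. \tag{8}$$
By the second identity, the symmetric matrix $S(t)=\int_0^t(ab^T+ba^T)\,ds$ has norm at most $8\beta^2h^2$ for all $t$.

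*Step 2: a moving ellipsoid.* Let $K\ge1$ be a constant, to be fixed at the end in terms of $p$ alone. Put
$$\ell=8K\beta h,\qquad\Sigma(t)=\ell^2I+KS(t).$$
Then $\frac78\ell^2I\le\Sigma\le\frac98\ell^2I$. Let $Z$ solve the linear matrix equation
$$\dot Z=K\,ba^T\Sigma^{-1}Z,\qquad Z(0)=\ell I .$$
With $H=Kba^T\Sigma^{-1}$, both $ZZ^T$ and $\Sigma$ solve $\dot Y=HY+YH^T$ with $Y(0)=\ell^2I$. Hence $ZZ^T=\Sigma$. In particular, $Z$ has norm at most $2\ell$, and $Z^{-1}$ has norm at most $2/\ell$.

Put $\chi=(\chi_1,\dots,\chi_p)^T=KZ^{-1}a$. Then $\dot Z=b\chi^T$, so the columns $w_j$ of $Z$ satisfy
$$\dot w_j=\chi_jb,\qquad|w_j|\le2\ell,\qquad|\chi|\le\tfrac12,\qquad\sum_j\chi_jw_j=Ka .$$
The derivative of $Z^{-1}$ has norm at most $2\beta/\ell^2$. Hence the variation of $\chi$ inside $I_i$ is at most
$$K\cdot\frac2\ell\cdot8\beta h+K\cdot2\beta h\cdot\frac{2\beta}{\ell^2}\cdot2h\le3 .$$
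This bound does not depend on $K$. By (8),
$$\sum_j\int_0^1\lambda\Omega_t(w_j,\dot w_j)\,dt=K\int_0^1\lambda\Omega_t(a,b)\,dt=4KW+O(h^2).$$
Fix an index $j$ whose summand is at least the average.

*Step 3: the weight.* Apply Theorem 1 with $\theta=\frac12$ to the pair $(\chi_j,\ \chi_j\lambda\Lambda_t\dot x)$. It gives a function $e(t)=\pm1$ with at most ten jumps such that
$$\int_0^1e\chi_j\,dt=\int_0^1e\chi_j\,\lambda\Lambda_t\dot x\,dt=0 .$$
Put
$$\mu=1+e\chi_j,\qquad\tau(t)=\int_0^t\mu\,ds,\qquad x^\mu(t)=\int_0^t\mu\dot x\,ds .$$
Then $\frac12\le\mu\le\frac32$ and $\tau(1)=1$. On each interval where $e$ is constant, the vector $(\tau-t,\ x^\mu-x)$ equals $ew_j$ plus a constant of size $O(h)$. So this vector is $O(h)$ everywhere.

Now use (4) with $y=x^\mu-x$. The covector $\lambda$ annihilates the linear term. By (5) and Step 2,
$$\lambda E(x^\mu)\ge\lambda E(x)+\frac{2K}{p}W-Ch^2. \tag{9}$$

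*Step 4: realization by cuts.* The variation of $\mu$ inside $I_i$ is at most $13$. Decompose the superlevel sets of $\mu$ into intervals and apply the coarea formula. This gives
$$\mu=\int\mathbf 1_J\,d\nu(J)\quad\text{a.e. on }I_i, \tag{10}$$
where $\nu$ is a positive measure on subintervals of $I_i$, of mass at most $\frac32+\frac{13}2=8$.

The vectors $\int_Jb$ form a compact set that contains $0$. By Carathéodory's theorem,
$$\int_{I_i}\mu b\,dt=\sum_{l=0}^{p}\theta_l\int_{J^l}b\,dt,\qquad\theta_l\ge0,\quad\sum\theta_l\le8,\quad J^l\subset I_i .$$
Take $\lfloor\theta_l\rfloor$ copies of $J^l$, and realize the fractional part of $\theta_l$ by Theorem 1. We obtain at most $m_0=8+(p+1)(2p+1)$ subintervals of $I_i$, over which the integrals of $b$ add up to $\int_{I_i}\mu b\,dt$.

Concatenate the corresponding pieces of $x$ in any order. Since the first coordinate of $b$ is $1$, their total duration is the length of $\hat I_i=\tau(I_i)$. Doing this for all $i$ defines a curve $\hat x$ with $\hat x(\tau(t_i))=x^\mu(t_i)$. Properties (i) and (ii) follow.

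*Step 5: the new small areas.* Apply (6) to $[t_{i-1},s]$ and $[s,t]$. It gives
$$|\omega_i(x(s)-x(t_{i-1}),\ x(t)-x(t_{i-1}))|\le6W_i\qquad(s,t\in I_i).$$
Hence $|\omega_i(v,v')|\le24W_i$ for any two chords $v,v'$ of $x|_{I_i}$. By (ii) and (6),
$$|A_{\omega_i}(\hat x,\hat I_i)|\le(m_0+6m_0^2)W_i .$$

To estimate $A_{\omega_i}(x^\mu,I_i)$, substitute (10) twice. For given $J,J'$, split $J\cup J'$ into at most three intervals at the endpoints of $J$ and $J'$. The expression
$$\frac12\iint_{s<t}\mathbf 1_J(s)\mathbf 1_{J'}(t)\,\omega_i(\dot x(s),\dot x(t))\,ds\,dt$$
then equals $A_{\omega_i}(x,J\cap J')$ plus at most three terms of the form $\frac12\omega_i(v,v')$. Therefore $|A_{\omega_i}(x^\mu,I_i)|\le64\cdot37\,W_i$.

The curves $x^\mu$, $\hat x\circ\tau$ and $(P\hat x)\circ\tau$ are $O(h)$-close to $x$ and agree at the nodes $t_i$. Reparametrization changes neither endpoints nor areas. So Corollary 1 gives
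$$\min\{\lambda E(\hat x),\lambda E(P\hat x)\}\ge\lambda E(x^\mu)-C_1W-Ch^2,$$
where $C_1$ depends only on $p$. Choose $K=p(C_1+1)$. Together with (7) and (9), this proves (iii). ∎

*Proof of Theorem 2.* The balls $B_R$ increase with $R$, and rounding $R$ changes the rescaling by $O(1/R)$ on bounded sets. So we may assume that $R$ is a large integer. Put
$$\varepsilon=1/R,\qquad N=\lceil R^{1/3}\rceil,\qquad h=1/N .$$
Then $\varepsilon\le8h^3$.

*From $B_R$ to $\mathbf B$.* Let $g\in B_R$, and let $x$ be the arc given by Proposition 1(c). For each unit covector $\lambda$, apply Proposition 4 on the uniform grid of mesh $h$. By (ii) and Proposition 1(a), the increment of $\hat x$ on $\hat I_i$ has stable norm at most $|\hat I_i|+Cm_0\varepsilon$. Since $|\hat I_i|\ge h/2$, the broken line $P\hat x$ has $\|\cdot\|$-speed at most $1+Ch^2$.

By (i) and (iii), these broken lines satisfy the hypotheses of Proposition 3. We obtain a curve $x^*$ with the same speed bound and with $E(x^*)=\delta_\varepsilon g+O(h^2)$. The endpoint of $x^*/(1+Ch^2)$ belongs to $\mathbf B$. By (1), it is $O(h^2)$-close to $\delta_\varepsilon g$.

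*From $\mathbf B$ to $B_R$.* Let $\|\dot x\|\le1$, and fix a unit covector $\lambda$. Proposition 4 on the uniform grid gives a broken line $u$, which is $O(h)$-close to $x$ and satisfies
$$\|\dot u\|\le1,\qquad\lambda E(u)\ge\lambda E(x)-Ch^2 .$$
Its $N$ links have durations at most $3h/2$, so they again form a grid.

By Proposition 1(b), we can replace each link by an $\varepsilon$-arc with the same duration and the same increment up to $O(\varepsilon)$. The resulting chain $u_1$ is $O(h)$-close to $u$. By (1),
$$E(Pu_1)=E(u)+O(N\varepsilon)=E(u)+O(h^2).$$
Apply Proposition 4 a second time, to $u_1$ with this grid and the same $\lambda$. We get a chain $u_2$ with at most $m_0N$ links. It is $O(h)$-close to $x$, and
$$\lambda E(u_2)\ge\lambda E(Pu_1)-Ch^2\ge\lambda E(x)-Ch^2 .$$
Proposition 3, applied to the family of all these chains $u_2$, gives a chain $x^*$ with $O(N)$ links and $E(x^*)=E(x)+O(h^2)$. By Proposition 1(d), some $g\in B_R$ satisfies $\delta_\varepsilon g=E(x)+O(h^2)$.

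Since $h^2\le R^{-2/3}$, the theorem follows. ∎

## 4. Case of Heisenberg groups

If $G$ has step two, then $G=G_\infty$, with the product
$$(v,z)(v',z')=\big(v+v',\ z+z'+\tfrac12[v,v']\big).$$
Such a group is called *nonsingular* if $[v,V]=V_2$ for every nonzero $v\in V$. The main example is $\mathbb H_{2n+1}$, where $V=\mathbb C^n$, $V_2=\mathbb R$ and $[v,w]=\operatorname{Im}\sum\bar v_jw_j$. Put $Q=\dim V+2\dim V_2$.

**Theorem 3.** *Suppose that the main assumption holds and that $G$ is a nonsingular group of step two, for instance $\mathbb H_{2n+1}$. Then*
$$|\rho(g)-d(g)|\le C(1+d(g))^{1/3}\qquad(g\in\Gamma).$$
*Moreover, with $c_M=\operatorname{vol}\mathbf B/\operatorname{vol}(G/\Gamma)$,*
$$\#B_R=c_MR^Q+O(R^{Q-2/3}).$$

Both metrics are invariant under $\Gamma$. So for these groups the rescaled balls of $M$ converge at the rate $O(R^{-2/3})$ in the Gromov–Hausdorff sense as well. Nonsingularity cannot be dropped from the distance estimate: on $\mathbb H_3\times\mathbb R$, the difference can be of order $R^{1/2}$ even for word metrics [12].

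To prove the theorem, we must correct a Euclidean error exactly and at a proportional cost.

**Proposition 5.** *Under the hypotheses of Theorem 3, let $R\ge1$, $g\in B_R$ and $g'\in\Gamma$. If $|\delta_{1/R}g-\delta_{1/R}g'|=O(R^{-2/3})$, then $\rho(g')\le R+CR^{1/3}$.*

*Proof.* We may assume that $R$ is large. Put $m=R^{1/3}$. The Švarc–Milnor lemma, applied to $M$ and to $(G,d)$, gives
$$1+\rho(v,z)\asymp1+|v|+|z|^{1/2}\qquad\text{on }\Gamma. \tag{11}$$
The two components of $g^{-1}g'$ have sizes $O(m)$ and $O(mR)$. By (2) and (11), we can write $g'=g\gamma_0\zeta$. Here $\gamma_0\in\Gamma$ satisfies $\rho(\gamma_0)=O(m)$, and $\zeta\in\Gamma\cap V_2$ satisfies $|\zeta|=O(mR)$. If $\rho(g)\le R/2$, then (11) already gives $\rho(g')\le R$.

Suppose that $\rho(g)>R/2$. Take a track leading to $g$, and put $D=\max_j|\pi(g_j)|$. The central coordinate of $g$ is $O(R(D+1))$, so (11) forces $D\ge cR$. The steps are bounded, so there are indices $0\le i\le j\le\lceil R\rceil$ with
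$$|\pi(g_i)|\asymp m^2,\qquad|\pi(g_j)|\asymp R .$$
For $\gamma,\gamma'\in\Gamma$, consider
$$\tilde g=\gamma\,(\gamma'g_i\gamma'^{-1})\,(g_i^{-1}g_j)\,\gamma^{-1}\,(g_j^{-1}g).$$
This element differs from $g$ by the central element $[\pi\gamma,\pi g_j]+[\pi\gamma',\pi g_i]$. It satisfies
$$\rho(\tilde g)\le R+C+2\rho(\gamma)+2\rho(\gamma').$$

By nonsingularity and compactness of the unit sphere, the equation $[u,w]=z$ with $w\ne0$ has a solution with $|u|\le C|z|/|w|$. Solve it for $w=\pi g_j$ and $z=\zeta$, and round $u$ to $\pi(\Gamma)$. This gives $\gamma$ with $\rho(\gamma)=O(m)$ and leaves a central error $O(R)$.

Repeat the procedure for this error, with $w=\pi g_i$. This gives $\gamma'$ with $\rho(\gamma')=O(R/m^2)=O(m)$ and leaves a central error $\zeta'\in\Gamma$ of size $O(m^2)$. Now $g'=\tilde g\gamma_0\zeta'$, and $\rho(\zeta')=O(m)$ by (11). ∎

*Proof of Theorem 3.* The space $(G,d)$ also satisfies the main assumption. Its stable norm is again $\|\cdot\|$, because $\Gamma\cap V_2$ is a lattice in $V_2$. By Theorem 2, the rescaled orbit balls of $M$ and of $(G,d)$ are $O(R^{-2/3})$-close to each other. Applying Proposition 5 to each of the two spaces gives the two halves of the distance estimate.

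A bounded fundamental domain shows that $\#\{g\in\Gamma:d(g)\le R\}=c_MR^Q+O(R^{Q-1})$. Using this formula at the radii $R\pm CR^{1/3}$ gives the count. ∎

## 5. Riemannian case: optimality of the exponents

**Theorem 4.** *Let $G$ be non-abelian, and let $\Gamma\subset G$ be a lattice. There is a $G$-invariant Riemannian metric of class $C^2$ on $M=G\times S^2$ such that, for all large $R$,*
$$\Delta(R)\ge cR^{-2/3}(\log R)^{-7/3}.$$
*If $G=\mathbb H_{2n+1}$, the metric can be chosen with the following additional properties.*

1. *The limit $d$ is the standard sub-Riemannian distance.*
2. *The inequality $\rho-d\ge c\,d^{1/3}(\log d)^{-7/3}$ holds at all sufficiently distant points of $\Gamma$ in a nonempty open dilation-invariant set.*
3. *For all large $R$, we have $\#B_R\le c_MR^Q-cR^{Q-2/3}(\log R)^{-7/3}$.*

In this metric, each direction is cheap on one of two parallels of $S^2$. The cheap parallel alternates infinitely often as the direction turns. The idea of separated cheap routes goes back to Hedlund [19].

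*Proof.* *The quotient.* Choose a nonzero functional $\kappa$ on $V_2$, and extend it by zero on the other layers. Write $V=\mathbb C^n\oplus V'$ so that $\omega(v,w)=\kappa[v,w]$ is the standard symplectic form on $\mathbb C^n$ and has kernel $V'$. The projection to $\mathbb C^n$ and the functional $\kappa$ define a linear map $\varphi:\mathfrak g\to\mathbb H_{2n+1}$. It commutes with dilations, and it is a homomorphism for both $G$ and $G_\infty$. If $G=\mathbb H_{2n+1}$, we take $\varphi$ to be the identity.

The choice of $|\cdot|$ changes $\Delta$ only by a bounded factor. So we may assume that $\mathbb C^n,V',V_2,\dots$ are orthogonal, that $|\cdot|$ is standard on $\mathbb C^n$, and that $|\kappa|\le1$.

We use the following classical facts about the standard distance $d_0$ on $\mathbb H_{2n+1}$ (see [20]). It is locally Lipschitz outside the identity. For $w\ne0$ and $|\vartheta|<2\pi$, the curve
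$$\zeta^0(t)=w\int_0^te^{i\vartheta s}ds,\qquad0\le t\le1,$$
lifts to a shortest path of length $|w|$. The map from $(w,\vartheta)$ to its endpoint is a diffeomorphism onto the complement of the centre. Let $\mathcal O$ be the set of endpoints with $\pi<\vartheta<3\pi/2$ and $|w_1|>|w|/2$. This set is open and dilation-invariant.

*The metric.* Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\psi=1$ on $[\frac14,\frac34]$. Choose disjoint intervals of lengths $j^{-2}$, $j\ge1$, in $(0,\pi)$. In the $j$-th interval place $k_j=\lfloor2^{j-1}j^{-2}\rfloor$ non-overlapping *windows of generation $j$*, each of length $2^{1-j}$.

On the left half of each such window, let $\psi_+$ be the translate of $j^{-1}4^{-j}\psi(2^j\theta)$ supported there. Define $\psi_-$ in the same way on the right halves. Set both functions equal to zero elsewhere, and extend them with period $\pi$. The bumps have disjoint supports and $C^2$-norms $O(1/j)$. Hence $\psi_\pm\in C^2$ and $\psi_+\psi_-=0$.

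For $\eta\in S^2\subset\mathbb R^3$ with longitude $\theta$, and for $u\in\mathbb C$, put
$$\phi(\eta)=(4\eta_3^2-1)^2+\psi(\eta_3)\psi_+(\theta)+\psi(-\eta_3)\psi_-(\theta),$$
$$F_\eta(u)=\phi(\eta)|u|^2+\big(\operatorname{Im}((\eta_1-i\eta_2)u)\big)^2 .$$
Write tangent vectors to $M$ as $(\xi,\dot\eta)$, where $\xi\in\mathfrak g$ is obtained by left translation. Let $\xi_1$ be the first complex coordinate of $\xi$. The metric is
$$|\xi|^2+|\dot\eta|^2+F_\eta(\xi_1).$$
For every $u$, we have $F_\eta(u)=0$ at some point $\eta$ with $\theta=\arg u$ and $\eta_3=\pm\frac12$. So the stable norm is $|\cdot|$.

*Comparison with a circular arc.* Let $g\in\Gamma$ and $\varphi(g)\in\mathcal O$, with parameters $w,\vartheta$. Put $T=|w|=d_0(\varphi(g))$. We claim that, for large $T$,
$$\rho(g)\ge T+cT^{1/3}(\log T)^{-7/3}. \tag{12}$$
We may assume that $L=\rho(g)\le2T$. Parametrize a shortest path from $o$ to $go$ by $[0,1]$ with constant speed. Let $\zeta=\zeta^0+y$ and $\eta$ be its projections to $\mathbb C^n$ and $S^2$. Write $A(\cdot)=A_\omega(\cdot,[0,1])$. Then $y(0)=y(1)=0$ and
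$$|A(\zeta)-A(\zeta^0)|\le\int_0^1|\kappa(\xi)|\,dt\le L .$$

The curve $\zeta^0$ is a critical point, with fixed ends, of the quadratic functional $\int|\dot\zeta|^2-2\vartheta A(\zeta)$. Wirtinger's inequality gives $|A(y)|\le\frac1{4\pi}\int|\dot y|^2$. Since $\vartheta<3\pi/2$, it follows that
$$\int_0^1|\dot\zeta|^2dt\ge T^2-CT+\frac14\int_0^1|\dot y|^2dt .$$
We also have $F_\eta(\dot\zeta_1^0)\le2F_\eta(\dot\zeta_1)+C|\dot y|^2$. Put $\alpha(t)=\arg w_1+\vartheta t$. Combining the two inequalities, we get
$$L^2\ge T^2+T(c\,\mathcal I-C),\qquad\mathcal I=\int_0^1\Big(T^{-1}|\dot\eta|^2+TF_\eta(e^{i\alpha})\Big)dt. \tag{13}$$

*The cost of one window.* Let $j$ be the largest integer with $j8^j\le T$. Since $\vartheta>\pi$, the angle $\alpha$ crosses at least $k_j-1$ windows of generation $j$ completely. Each crossing takes time comparable to $2^{-j}$. Put $f=|4\eta_3^2-1|$. During a crossing, one of three cases occurs.

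1. We have $f\ge\frac14$ throughout. Then the crossing contributes at least $cT2^{-j}\ge c$ to $\mathcal I$.
2. The function $f$ takes values both below $\frac14$ and above $\frac12$. The integrand is at least $2f|\dot\eta|\ge\frac14f|\dot f|$, so the contribution is at least $c$.
3. We have $f\le\frac12$ throughout. Then $\frac18\le\eta_3^2\le\frac38$, and $\eta_3$ has a constant sign, say positive. Hence
$$F_\eta(e^{i\alpha})\ge\psi_+(\theta)+\tfrac12\sin^2(\alpha-\theta).$$
While $\alpha$ is in the middle quarter of the left half of the window, this is at least $cj^{-1}4^{-j}$ for every $\theta$. So the contribution is at least $cTj^{-1}8^{-j}\ge c$.

Thus $\mathcal I\ge c(k_j-1)\ge cT^{1/3}(\log T)^{-7/3}$. Since $L\le2T$, inequality (13) implies (12).

*Conclusion.* Take $q=E(\zeta^0)\in\mathbf B$ with $|w|=1$ and $\varphi(q)\in\mathcal O$. Suppose that $g\in B_R$ and that $s=|\delta_{1/R}g-q|$ is small. Then $\varphi(g)\in\mathcal O$ and $T=R(1+O(s))$. By (12), $s\ge cR^{-2/3}(\log R)^{-7/3}$. This proves the bound for $\Delta$.

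Now let $G=\mathbb H_{2n+1}$. Items 1 and 2 have already been proved. Consider a path of length $L$ from $o$ to $go$, where $g=(v,z)$. The horizontal lift of its projection to $V$ has length at most $L$ and ends at a point $(v,z')$ with $|z-z'|\le L$. Since $d_0$ is homogeneous and locally Lipschitz outside the identity, this gives $\rho\ge d_0-C$ on all of $\Gamma$.

Put $m=c'R^{1/3}(\log R)^{-7/3}$ with a small constant $c'$. The shell $\mathcal O\cap\{R-m<d_0\le R\}$ contains at least $cmR^{Q-1}$ lattice points. To see this, cover a thinner shell in a smaller cone by translates of a bounded fundamental domain. By (12), none of these points belongs to $B_R$. Therefore
$$\#B_R\le c_MR^Q+O(R^{Q-1})-cmR^{Q-1},$$
which is item 3. ∎

We do not know whether the logarithm can be removed on Heisenberg groups, nor what the optimal rate is for $C^\infty$ metrics.

## 6. Case of the Engel group

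In step three, the bound of Theorem 2 is attained without a logarithm. The example is a two-sheeted graph of the kind used by Bodart [21] to study geodesic growth. The cubic estimate for zigzags is also taken from that work.

The Engel group has global polynomial coordinates $(x_1,x_2,z,w)$, centred at the identity, in which the horizontal left-invariant fields are
$$X_1=\partial_{x_1},\qquad X_2=\partial_{x_2}+x_1\partial_z+x_1^2\partial_w .$$
Let $\Gamma$ be the lattice generated by $a_\pm=\exp(X_2\pm X_1)$. Let $M$ be the graph with vertex set $\Gamma\times\{+,-\}$. Its edges have unit length and join $(g,\pm)$ to $(ga_\pm,\pm)$, and $(g,+)$ to $(g,-)$. This is a Cayley graph of $\Gamma\rtimes\mathbb Z/2$. Take $o=(1,+)$.

**Proposition 6.** *For this graph, $\Delta(R)\asymp R^{-2/3}$ as $R\to\infty$.*

*Proof.* The upper bound is Theorem 2. Since $\rho(a_+^ja_-^j)\le2j+2$, the point $\exp X_2=(0,1,0,0)$ belongs to $\mathbf B$.

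Take an edge path of length at most $R$ starting at $o$. After rescaling, it defines a horizontal curve with $|x_1|\le1$, on which each edge $a_\pm^{\pm1}$ takes time $1/R$. Suppose that the endpoint satisfies $x_2\ge1-s$ and $w\le s$, where $s\le\frac12$.

At least $(1-s)R$ edges increase $x_2$, so there are at most $sR$ other edges. The increasing edges therefore form at most $sR+1$ straight runs, of total duration at least $\frac12$. On a run of duration $\tau$, the coordinate $w$ increases by $\int x_1^2\,dt\ge\tau^3/12$. The other edges decrease $w$ by at most $s$ in total. By Hölder's inequality,
$$s\ge w\ge\frac1{96(sR+1)^2}-s .$$
Hence $s\ge cR^{-2/3}$. The change to exponential coordinates is bi-Lipschitz on bounded sets, so $\Delta(R)\ge cR^{-2/3}$. ∎
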